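\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\done}{\hfill$\diamondsuit$\medskip}
\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\begin{center}
{\bf\Large The price of choosing the scan in self-normalized confidence intervals}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: A self-normalized confidence interval depends on the order in which the observations enter the recursive estimates. We ask how far the interval can be shortened by choosing this order after seeing the data. We consider approximately linear statistics of fixed dimension, under a functional central limit theorem and a uniform condition on the remainder. If each subsample is a single block of consecutive observations, then the least favourable order gives a finite pivotal limit. This yields an interval that is asymptotically valid however such an order is selected. If the subsamples have at most $k$ blocks on average, then a finite critical value still suffices as the sample size grows. At a fixed level and for large $k$, the smallest valid critical value lies between $\exp(ck^2/\log^6k)$ and $\exp(Ck^2)$.

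\section{Introduction}

Self-normalization is attractive because it seems to leave nothing for the user to choose. For example, let $\theta$ be the mean of a stationary series observed at times $1,\dots,N$, and let $\bar X_A$ be the sample mean over an index set $A$. The interval of Lobato (2001) and Shao (2010) is $\bar X\pm(U_{1,\alpha}W_N/N)^{1/2}$, where $\bar X$ is the full sample mean, $U_{1,\alpha}$ is a tabulated constant and
\[
W_N=N^{-2}\sum_{t=1}^Nt^2(\bar X_{A_t}-\bar X)^2,\qquad A_t=\{1,\dots,t\};
\]
see also Kiefer, Vogelsang and Bunzel (2000). One choice has nevertheless been made, namely the order in which the observations are added. We could start from any observation and extend the block to the left or to the right at each step. McElroy and Politis (2007) call these $2^{N-1}$ orders \emph{scans}. Shao (2010) raised the question whether his method works for scans other than the forward one.

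It does, with the same critical value, provided that the scan is fixed in advance. An analyst therefore has exponentially many legitimate intervals for the same data, and we ask how short the shortest of them is. If all orders are allowed, the interval collapses. Indeed, add an observation below $\bar X$ when the current centred sum is positive, and one above $\bar X$ when it is negative. Then $W_N\le N^{-1}\max_t(X_t-\bar X)^2$, which tends to zero in probability if the variance is finite. A scan also has a free choice at nearly every step, and it may look at the whole sample before choosing. So it is not clear that scans avoid the same fate.

In this paper we show that they do, and we measure what happens between the two extremes. The results concern approximately linear estimators of fixed dimension that satisfy Assumptions~\ref{as1} and~\ref{as2} below. First, the maximum of the self-normalized statistic over all scans has a finite pivotal limit (Theorem~\ref{th1}). The shortest nominal interval undercovers at every level, and a change of critical value restores exact asymptotic coverage. Second, suppose that the subsamples may consist of $k$ blocks on average, and let $N\to\infty$ with $k$ fixed. A finite critical value protects against every such order. For large $k$, the logarithm of the smallest one is at most $Ck^2$ and at least $ck^2/\log^6k$ (Theorem~\ref{th2}). The exponent $2$ is perhaps unexpected. The obvious strategy spends a fixed number of blocks to remove each dyadic scale of the noise, and gives exponent $1$.

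Shao (2015) and Lavitas and Zhang (2018) reduce the arbitrariness of the forward scan by combining subsample estimates with fixed weights. We know of no earlier treatment of an order that depends on the data. Guarding against selection by simultaneous coverage is the principle of Berk et al.\ (2013). For a scalar parameter, a scan with zero normalizer in the limit would be a monotone curve in a level set of a two-parameter Brownian field. Its non-existence is thus close in spirit to the theorem of Dalang and Mountford (1996) that Jordan arcs in level sets of the Brownian sheet are nowhere differentiable. That theorem is qualitative and planar, whereas $k$ blocks have up to $2k$ free ends. Our upper bound on the critical value uses a covering theorem of Talagrand (1994) for functions of bounded variation. The construction for the lower bound uses the fact that changes of slope on different scales add in squares. This idea comes from matching theory (Ajtai, Koml\'os and Tusn\'ady 1984; Leighton and Shor 1989); see also Otto, Palmieri and Wagner (2025). There it makes one functional of the noise large, while here a whole path has to be cancelled.

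We write $|\cdot|$ for the Euclidean norm, for cardinality and for Lebesgue measure. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms of functions on the unit interval or circle, and $\lambda_{\min}$ is the smallest eigenvalue. Section~2 treats scans and Section~3 treats orders with several blocks. Section~4 concludes, and the two main propositions are proved in the appendix.

\section{Methodology}

Let $Y_1,\dots,Y_N$ be a stretch of a stationary vector series, and let $\theta\in\R^q$ be a functional of the law of $Y_1$. For a nonempty $A\subset\{1,\dots,N\}$, let $\hat\theta_A$ be the estimate computed from $(Y_t)_{t\in A}$, and let $\hat\theta_N$ be the full sample estimate. With $IF$ the influence function, define $R(A)$ by
\[
|A|(\hat\theta_A-\theta)=\sum_{t\in A}IF(Y_t)+R(A).
\]
Let $\bl(A)$ be the number of blocks of $A$, that is, of maximal runs of consecutive integers.

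\begin{assumption}\label{as1}
$N^{-1/2}\sum_{t\le rN}IF(Y_t)\Rightarrow\Delta B(r)$ in ${\cal D}[0,1]$, where $\Delta$ is invertible and $B$ is a standard $q$-dimensional Brownian motion.
\end{assumption}

\begin{assumption}\label{as2}
$\rho_N:=N^{-1/2}\max_A|R(A)|/\bl(A)=o_p(1)$.
\end{assumption}

The first assumption is that of Shao (2010). The second is a version of his remainder condition that is uniform over subsamples. It is trivial for the mean, and Remark~\ref{rem1} verifies it for smooth functions of means with at most linear growth.

An \emph{order} $\pi$ is a sequence $A_1\subset\dots\subset A_N$ with $|A_t|=t$. For $k\ge1$, let
\[
\Pi_N(k)=\Big\{\pi:\ N^{-1}\sum_{t=1}^N\bl(A_t)\le k\Big\},
\]
so that $\Pi_N(1)$ is the set of scans. Put
\begin{align*}
W_N(\pi)&=N^{-2}\sum_{t=1}^Nt^2(\hat\theta_{A_t}-\hat\theta_N)(\hat\theta_{A_t}-\hat\theta_N)^\top,\\
Q_N(\pi)&=N(\hat\theta_N-\theta)^\top W_N(\pi)^{-1}(\hat\theta_N-\theta),\qquad
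Q_N^*(k)=\max_{\pi\in\Pi_N(k)}Q_N(\pi),
\end{align*}
with $Q_N(\pi)=\infty$ if $W_N(\pi)$ is singular. Then $P\{Q_N^*(k)>u\}$ is the largest probability of non-coverage that can be produced, at critical value $u$, by selecting an order in $\Pi_N(k)$.

To describe the limit for scans, let ${\cal A}$ be the compact set of nonincreasing $1$-Lipschitz functions $a$ on $[0,1]$ with $a(1)=0$. The intervals $[a(r),a(r)+r]$ are nested. Let $b(r)=B(r)-rB(1)$ and
\begin{gather*}
V(a)=\int_0^1\{b(a(r)+r)-b(a(r))\}\{b(a(r)+r)-b(a(r))\}^\top dr,\\
U_q=B(1)^\top V(0)^{-1}B(1),\qquad U_q^*=\sup_{a\in{\cal A}}B(1)^\top V(a)^{-1}B(1).
\end{gather*}
The variable $U_q$ is the usual self-normalized limit. Denote the upper $\alpha$ quantiles by $U_{q,\alpha}$ and $U^*_{q,\alpha}$.

\begin{theorem}\label{th1}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}
\item[(i)] If $\pi_N$ is any nonrandom sequence of scans, then $Q_N(\pi_N)\to_DU_q$.
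\item[(ii)] $Q_N^*(1)\to_DU_q^*$, and $U_q^*$ is almost surely finite with a continuous distribution.
\item[(iii)] $P(U_q>u)<P(U_q^*>u)<1$ for every $u>0$.
\end{enumerate}
Hence the critical value $U^*_{q,\alpha}$ gives asymptotic coverage at least $1-\alpha$ for every data-dependent scan, and exactly $1-\alpha$ for the intersection of the regions over all scans.
\end{theorem}

The following reductions are in force in all proofs. By linear invariance we take $\Delta=I$. Let $B_N$ be the linearly interpolated partial sum process in Assumption~\ref{as1}. By Skorokhod's theorem, we may assume that $\|B_N-B\|_\infty\to0$ and $\rho_N\to0$ almost surely. Then $N^{1/2}(\hat\theta_N-\theta)\to B(1)$. Also, for every order,
\begin{equation}\label{lin}
|N^{-1/2}t(\hat\theta_{A_t}-\hat\theta_N)-G_N(A_t)|\le2\rho_N\,\bl(A_t),
\end{equation}
where $G_N(A)=N^{-1/2}\sum_{t\in A}IF(Y_t)-|A|B_N(1)/N$. The main point is that the normalizer cannot degenerate.

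\begin{proposition}\label{pr1}
There is a constant $C$, depending only on $q$, such that for all $k,x\ge1$, with probability at least $1-Ce^{-x}$,
\[
\liminf_{N\to\infty}\ \min_{\pi\in\Pi_N(k)}\lambda_{\min}\{W_N(\pi)\}\ge e^{-Ck^2}/x.
\]
\end{proposition}

\noindent Proof of Theorem~\ref{th1}: For a scan $\pi$, write $A_t=\{a_t+1,\dots,a_t+t\}$ and set $a_0=a_1$. Let $a_\pi\in{\cal A}$ be the linear interpolant of $t/N\mapsto a_t/N$. By (\ref{lin}) and the continuity of $b$, we have $W_N(\pi)-V(a_\pi)\to0$ uniformly in $\pi$. Conversely, every $a\in{\cal A}$ is within $3/N$ of some $a_\pi$, as we see by taking $a_t=\lfloor Na(t/N)\rfloor$ for $t\ge1$. Since $V$ is continuous on ${\cal A}$, Proposition~\ref{pr1} gives $\min_a\lambda_{\min}\{V(a)\}>0$ almost surely. Therefore
\[
\max_{\pi\in\Pi_N(1)}|Q_N(\pi)-B(1)^\top V(a_\pi)^{-1}B(1)|\to0
\]
and $Q_N^*(1)\to U_q^*<\infty$. For a nonrandom $a$, the process $B(a(r)+r)-B(a(r))$ is a standard Brownian motion ending at $B(1)$, which proves (i). Given $b$, the variable $(U_q^*)^{1/2}$ is a norm of the independent normal vector $B(1)$. This completes (ii) and gives the second inequality in (iii).

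For the first inequality, consider the path $b_0(r)=(\sin\{(2i-1)\pi r\})_{i\le q}$. It has $V(0)=I/2$, and by symmetry it has $V(a)=0$ for $a(r)=(1-r)/2$. If $b$ is uniformly close enough to $b_0$ and $u/8\le|B(1)|^2\le u/4$, then $U_q<u<U_q^*$. This event has positive probability. \done

\begin{remark}\label{rem1}
Let $\hat\theta_A=H(\bar Z_A)$ and $\theta=H(\mu)$, where $Z_t-\mu$ satisfies a functional central limit theorem. Suppose that $H$ is differentiable at $\mu$ and that $|H(\bar Z_A)|\le C(1+|\bar Z_A|)$ for all $A$. This covers the sample covariance and correlation of the pairs $(X_t,X_{t+h})$, with $Z_t$ listing their monomials of degrees one and two. Put $S(A)=\sum_{t\in A}(Z_t-\mu)$. Then $|R(A)|\le|S(A)|\,\eta(|S(A)|/|A|)$ for a bounded function $\eta$ with $\eta(0+)=0$. Moreover $|S(A)|/\bl(A)=O_p(N^{1/2})$ uniformly in $A$.

If $|A|/\bl(A)\ge\epsilon^2N$, then the argument of $\eta$ is $O_p(N^{-1/2})$. Otherwise at most a fraction $\epsilon$ of the blocks are longer than $\epsilon N$. In that case $N^{-1/2}|S(A)|/\bl(A)$ is at most the $\epsilon$-modulus of continuity of the normalized partial sums plus $2\epsilon$ times their maximum. Letting $N\to\infty$ and then $\epsilon\to0$ verifies Assumption~\ref{as2}.
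\end{remark}

\begin{remark}
For $q=1$, the protected interval is $\hat\theta_N\pm\{U^*_{1,\alpha}\min_\pi W_N(\pi)/N\}^{1/2}$, where the minimum is over scans. Let $c(i,j)=(j-i+1)^2(\hat\theta_{\{i,\dots,j\}}-\hat\theta_N)^2$, $D(i,i)=c(i,i)$ and
\[
D(i,j)=c(i,j)+\min\{D(i+1,j),D(i,j-1)\}.
\]
The minimum equals $D(1,N)/N^2$, so it costs $O(N^2)$ operations once the block estimates are known. The recursion is of the kind used in dynamic time warping (Sakoe and Chiba 1978). By Theorem~\ref{th1}, the quantile $U^*_{1,\alpha}$ can be approximated by applying it to simulated independent normal data.
\end{remark}

\section{Theoretical extensions}

We now allow the subsamples to have gaps. In Theorem~\ref{th2}, the constants $c$ and $C$ are positive and depend at most on $q$.

\begin{theorem}\label{th2}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold. Then, for all $k,x\ge1$,
\begin{equation}\label{up}
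\limsup_{N\to\infty}P\{Q_N^*(k)>e^{Ck^2}x^2\}\le e^{-x}.
\end{equation}
In the opposite direction,
\begin{equation}\label{low}
\lim_{k\to\infty}\liminf_{N\to\infty}P\{Q_N^*(k)>\exp(ck^2/\log^6k)\}=1.
\end{equation}
\end{theorem}

Let $u_\alpha(k)$ be the infimum of those $u$ for which $\limsup_NP\{Q_N^*(k)>u\}\le\alpha$. The theorem shows that, for every $\alpha\in(0,1)$,
\[
u_\alpha(k)=\exp\{k^{2+o(1)}\}\qquad\mbox{as }k\to\infty.
\]

The lower bound rests on a statement about Brownian motion alone. A \emph{sweep} is obtained by cutting $(0,1]$ into finitely many intervals, listing them in some order and traversing each from left to right. Let $S_r$ be the set covered when a total length $r$ has been traversed. For a finite union of intervals $S$, let $\bl(S)$ be its number of components, and let $G(S)$ be the sum of the increments of $b$ over them.

\begin{proposition}\label{pr2}
Let $q=1$. There is a constant $c>0$ such that, with probability tending to one as $k\to\infty$, some sweep satisfies
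\[
\int_0^1\bl(S_r)\,dr<k\qquad\mbox{and}\qquad\sup_r|G(S_r)|\le\exp(-ck^2/\log^6k).
\]
\end{proposition}

\noindent Proof of Theorem~\ref{th2}: We have $P\{|B(1)|^2>4x\}\le Ce^{-x}$. By Proposition~\ref{pr1}, $\limsup_NQ_N^*(k)\le4e^{Ck^2}x^2$ outside an event of probability $Ce^{-x}$. Replace $x$ by $x+\log C$, enlarge the constant and apply Fatou's lemma to obtain (\ref{up}).

For (\ref{low}), the Cauchy--Schwarz inequality shows that $Q_N(\pi)$ is at least the statistic formed from the first coordinate. So we may take $q=1$. Given the sweep in Proposition~\ref{pr2}, let $\pi_N$ list the indices $t$ in the order in which the points $t/N$ are covered. The sweep has finitely many pieces, so $\pi_N\in\Pi_N(k)$ for large $N$ and $\max_t\bl(A_t)$ stays bounded. By (\ref{lin}), $W_N(\pi_N)\to\int_0^1G(S_r)^2dr$. Hence
\[
\liminf_NQ_N^*(k)\ge B(1)^2\exp(2ck^2/\log^6k),
\]
and (\ref{low}) follows from Fatou's lemma. \done

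\begin{remark}
The price of selection is a bounded factor, uniformly in the level. The small ball estimate for a scalar Brownian bridge gives, for $u\ge1$,
\[
P(U_q>u)\ge P(U_1>u)\ge P(\chi_1^2>u^{1/2})P(\|b\|_\infty^2\le u^{-1/2})\ge c\exp(-Cu^{1/2}).
\]
So $U_{q,\alpha}\ge c\log^2(e/\alpha)$ for $\alpha\le1/2$, and (\ref{up}) yields $u_\alpha(k)\le e^{Ck^2}U_{q,\alpha}$ for all such $\alpha$. In particular $U_{q,\alpha}<U^*_{q,\alpha}\le CU_{q,\alpha}$.
\end{remark}

\begin{remark}
An informal count explains the exponent. Let $k$ blocks grow side by side. Over a window of duration $kh$, shifting each growing end by about $h$ provides $k$ free parameters. This matches the number of features of size $h$ that the noise has in the window, so these features can be cancelled. The shifts change the growth rates by only about $1/k$. Changes made on different scales add in squares, so about $k^2$ scales can be treated before the rates move by a constant. The appendix carries this out with windows that are shorter by logarithmic factors.
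\end{remark}

\section{Conclusions}

The order of the observations acts as a tuning parameter of the self-normalized method. Under Assumptions~\ref{as1} and~\ref{as2}, a scan fixed in advance needs no correction, and a scan selected from the data needs only a larger pivotal critical value. Selection remains correctable whenever the average number $k$ of blocks is bounded, but the correction grows like $\exp\{k^{2+o(1)}\}$.

We have not tabulated $U_q^*$ or studied finite samples, and the factor $\log^6k$ in (\ref{low}) may be an artefact of the proof. One could also require $\bl(A_t)\le k$ for every $t$. The bound (\ref{up}) applies to this smaller class, but we do not claim (\ref{low}) for it, because our construction uses more than $k$ blocks for a small fraction of the time.

\section{Appendix}

The constants $c$ and $C$ may change from line to line. Symmetrization, contraction and Gaussian concentration are used in their standard forms; see Ledoux and Talagrand (1991).

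\subsection{Proof of Proposition~\ref{pr1}}

Let ${\cal T}_k$ be the set of right-continuous measure-preserving maps of $[0,1)$ with total variation at most $4k$. The next lemma is a form of Theorem~7.1 of Talagrand (1994). We include a direct proof of the form that we need.

\begin{lemma}\label{nets}
There are sets ${\cal N}_l\subset{\cal T}_k$, $l\ge0$, with $\log|{\cal N}_l|\le C2^l$, such that the $L^2$ distances $d_l(\tau)$ from $\tau$ to ${\cal N}_l$ satisfy $\sum_l4^ld_l(\tau)^2\le Ck^2$ for every $\tau\in{\cal T}_k$.
\end{lemma}

\noindent Proof: Each $\tau\in{\cal T}_k$ is $5k$ times a difference of two nondecreasing functions with values in $[0,1]$. Also, points of a net can be moved into ${\cal T}_k$ at the cost of replacing $d_l$ by $2d_l+4^{-l}$. It therefore suffices to find nets in $L^2$ with $\sum_l4^ld_l(f)^2\le C$ for all nondecreasing $f:[0,1]\to[0,1]$.

For a dyadic interval $I$, let $\mu(I)$ be the increment of $f$ and put $\omega(I)=\mu(I)^{2/3}|I|^{1/3}$. Write the increments over its halves $I_\pm$ as $(1\pm\delta_I)\mu(I)/2$. Then
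\[
\omega(I_+)+\omega(I_-)=\tfrac12\{(1+\delta_I)^{2/3}+(1-\delta_I)^{2/3}\}\omega(I)\le(1-\delta_I^2/9)\omega(I),
\]
so $\sum_I\delta_I^2\omega(I)\le9$. The family ${\cal D}_l=\{I:\omega(I)>2^{-l}\}$ is a rooted subtree of the dyadic tree. It has at most $\min(2^n,2^{(3l-n)/2})$ members of length $2^{-n}$, and hence at most $C2^l$ members. There are at most $\exp(C2^l)$ such trees.

Let $f_l$ interpolate $f$ linearly at $0$, $1$ and the midpoints of the members of ${\cal D}_l$. Then $f_l\to f$ almost everywhere and in $L^2$. The difference $f_{l+1}-f_l$ is a sum of tents of height $|\delta_I|\mu(I)/2$ over $I\in{\cal D}_{l+1}\setminus{\cal D}_l$. At most three tents overlap, since $\omega$ falls by a factor of at least $2^{1/3}$ in each generation. Thus
\[
\|f_{l+1}-f_l\|_2^2\le C4^{-l}\sum_{I\in{\cal D}_{l+1}\setminus{\cal D}_l}\delta_I^2\omega(I).
\]
With $e_0=f_0$ and $e_i=f_i-f_{i-1}$, we obtain $\sum_i4^i\|e_i\|_2^2\le C$.

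Each $e_i$ lies in the unit ball of one of $\exp(C2^i)$ fixed spaces of dimension at most $C2^i$. Cover the balls of dyadic radii in these spaces by the volume bound. For $i\le l$, this approximates $e_i$ within $4^{i-l}\|e_i\|_2+4^{-l}$ from a fixed set of log-cardinality at most $C2^i(l-i+1)+C\log(l+2)$. The sums of the approximants over $i\le l$ form a set of log-cardinality at most $C2^l$, and
\[
2^ld_l(f)\le\sum_i2^{-|l-i|}\,2^i\|e_i\|_2+(l+1)2^{-l}.
\]
Young's convolution inequality finishes the proof. \done

\noindent Proof of Proposition~\ref{pr1}: For integers $1\le u\le M$, let $\psi_u(r)=\sin(2\pi Mr)$ on $[(u-1)/M,u/M]$ and $\psi_u(r)=0$ elsewhere. For $\tau\in{\cal T}_k$, put
\[
\xi_u(\tau)=\int_0^1\psi_u(\tau(y))\,dB(y).
\]
Integration by parts defines these integrals pathwise for all $\tau$ at once. They are continuous on ${\cal T}_k$ for the $L^2$ distance, because the integrands have uniformly bounded variation and $B$ is a uniform limit of smooth functions. For a fixed $\tau$ they are independent $N\{0,I/(2M)\}$ vectors, because $\tau$ preserves measure.

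For independent standard normal vectors $\zeta_u$, the variable
\[
\sup_{|v|=1}\Big|\sum_{u\le M}\{|v^\top\zeta_u|-(2/\pi)^{1/2}\}\Big|
\]
has mean at most $C(qM)^{1/2}$ and is an $M^{1/2}$-Lipschitz function of $(\zeta_u)$. So, for a fixed $\sigma\in{\cal T}_k$, with probability at least $1-Ce^{-cM}$,
\begin{equation}\label{one}
\inf_{|v|=1}\sum_{u\le M}|v^\top\xi_u(\sigma)|\ge M^{1/2}/3.
\end{equation}
Take $M=M_j=M_02^j$, where $M_0$ is a large constant. Then (\ref{one}) holds for all $\sigma\in{\cal N}_j$ outside an event of probability $C\exp(-2^j)$.

Each of the $2^M$ functions $\sum_u\pm\psi_u$ is $2\pi M$-Lipschitz. Hence each coordinate of $\sum_u\pm\{\xi_u(\sigma)-\xi_u(\sigma')\}$ is centred normal with standard deviation at most $2\pi M\|\sigma-\sigma'\|_2$. By a union bound, outside an event of probability $C\exp(-2^j)$,
\begin{equation}\label{inc}
\sum_{u\le M_j}|\xi_u(\sigma)-\xi_u(\sigma')|\le CM_j2^{l/2}\|\sigma-\sigma'\|_2
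\end{equation}
for all $l\ge j$, $\sigma\in{\cal N}_l$ and $\sigma'\in{\cal N}_{l+1}$. Let $j_0=\lceil\log_2x\rceil$. With probability at least $1-Ce^{-x}$, both conclusions hold for every $j\ge j_0$. We work on this event.

Given $\tau\in{\cal T}_k$, let $\tau_l$ be a nearest point in ${\cal N}_l$. Summing (\ref{inc}) along $(\tau_l)_{l\ge j}$ gives
\[
\sum_{u\le M_j}|\xi_u(\tau)-\xi_u(\tau_j)|\le CM_j^{1/2}D_j,\qquad D_j=\sum_{l\ge j}2^{(j-l)/2}\,2^ld_l(\tau).
\]
Lemma~\ref{nets} and Young's inequality give $\sum_jD_j^2\le Ck^2$. So, for a large enough constant $C'$, some $j\in[j_0,j_0+C'k^2]$ has $CD_j\le1/6$. We have shown that every $\tau\in{\cal T}_k$ admits an integer $M\le xe^{Ck^2}$ for which
\begin{equation}\label{rough}
\inf_{|v|=1}\sum_{u\le M}|v^\top\xi_u(\tau)|\ge M^{1/2}/6.
\end{equation}

Now let $\pi\in\Pi_N(k)$, and suppose that index $i$ enters at step $t_i$. Let $\tau$ translate $[(i-1)/N,i/N)$ onto $[(t_i-1)/N,t_i/N)$. Since $\sum_i|t_{i+1}-t_i|\le2\sum_t\bl(A_t)$, the variation of $\tau$ is at most $2k+2$, and $\tau\in{\cal T}_k$. Let $\tilde G$ interpolate $t/N\mapsto G_N(A_t)$ linearly, with $\tilde G(0)=0$. As $\psi_u$ has integral zero,
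\[
\int_0^1\psi_u(\tau)\,dB_N=-\int_0^1\psi_u'(r)\tilde G(r)\,dr.
\]
The left side differs from $\xi_u(\tau)$ by at most $CMk\|B_N-B\|_\infty$. Using (\ref{lin}) and the Cauchy--Schwarz inequality, we get
\[
\sum_{u\le M}|v^\top\xi_u(\tau)|\le CM\{v^\top W_N(\pi)v\}^{1/2}+CMk\rho_N+CM^2k\|B_N-B\|_\infty.
\]
The last two terms tend to zero uniformly over $M\le xe^{Ck^2}$. Comparison with (\ref{rough}) proves the proposition. \done

\subsection{Proof of Proposition~\ref{pr2}}

We need a quantitative case of the law of large numbers for random sets (Artstein and Vitale 1975).

\begin{lemma}\label{subset}
Let $\zeta_1,\dots,\zeta_K$ be independent standard normal vectors in a finite-dimensional Hilbert space ${\cal H}$. Let $T_i$ be linear maps from ${\cal H}$ to another Hilbert space, with $\E\|T_i\zeta_i\|^2\le\sigma^2$. For $t\ge1$, the following holds with probability at least $1-2e^{-t^2/2}$. For all $f_1,\dots,f_K\in{\cal H}$ of norm at most $1/3$, there is a set $\Lambda\subset\{1,\dots,K\}$ with
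\[
\Big\|\sum_{i\in\Lambda}T_i\zeta_i-\sum_{i=1}^KT_if_i\Big\|\le Ct\sigma K^{1/2}.
\]
\end{lemma}

\noindent Proof: Put $D_i=T_i\zeta_i$ and
\[
Z=\sup_{\|u\|\le1}\sum_i\{\E\langle u,D_i\rangle_+-\langle u,D_i\rangle_+\},\qquad Z'=\Big(\sum_i\|D_i\|^2\Big)^{1/2}.
\]
The convex set $\{\sum_i\lambda_iD_i:0\le\lambda_i\le1\}$ has support function $\sum_i\langle u,D_i\rangle_+$. Since
\[
\langle u,T_if_i\rangle\le(2\pi)^{-1/2}\|T_i^*u\|=\E\langle u,D_i\rangle_+,
\]
its distance from $\sum_iT_if_i$ is at most $Z$. Rounding the $\lambda_i$ independently and without bias to $0$ or $1$ shows that each of its points is within $Z'$ of a subset sum. Symmetrization and contraction give $\E Z\le2\sigma K^{1/2}$, and clearly $\E Z'\le\sigma K^{1/2}$. Both variables are $\sigma K^{1/2}$-Lipschitz functions of $(\zeta_i)$, so Gaussian concentration applies. \done

\noindent Proof of Proposition~\ref{pr2}: We first fix a large odd integer $L$, then a small $\epsilon>0$, and then let $K=L^{4\ell}\to\infty$ through integers $\ell$. The constant $C$ is absolute, $C_L$ may depend on $L$, and $o(\cdot)$ refers to $K\to\infty$ and is uniform in all indices.

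\medskip
\noindent\emph{Step 1: notation.} Let $m$ be the largest power of $L$ not exceeding $\epsilon K/\log^2K$. Put $d=40\ell$, $p=2dK$ and $J=\lfloor\epsilon m^2\rfloor$, so that $L^d=K^{10}$ and $J\le K^2$. For $j\ge0$, define a frequency, a window, a shift and a tolerance by
\[
\Omega_j=K^{1/2}L^j,\qquad w_j=\tfrac12\min(K^{-1/4},m/\Omega_j),\qquad s_j=\frac1{L\Omega_j},\qquad\gamma_j=\frac{Ks_j}{L^2}.
\]
Each $1/w_j$ is twice a power of $L$, and $w_{j+1}=w_j/L$ for $j\ge3\ell$. Consequently
\begin{equation}\label{par}
w_{j+d}\le K^{-9}w_j,\qquad\sum_{l\ge j}w_l\le dw_j,\qquad\sum_{l\le j}w_l^{-1}\le d/w_j.
\end{equation}
Also $\delta_j:=s_j/w_j\le K^{-1/4}L^{-j}+1/m$, and hence $1/w_j=o(\Omega_{j-1})$.

Cut $(0,1]$ into $p$ equal pieces. Let $B_i(y)=p^{1/2}\{B((i-1+y)/p)-B((i-1)/p)\}$, let $\eta_i=B_i(1)$, and let $\bar\eta$ be the average of the $\eta_i$. Up to an additive constant, $B_i(y)-\bar\eta y$ equals
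\[
b_i(y)=(\eta_i-\bar\eta)y+\sum_{n\ge1}\frac{\eta_{in}\cos2\pi ny+\tilde\eta_{in}\sin2\pi ny}{2^{1/2}\pi n},
\]
where the $\eta_i$, $\eta_{in}$ and $\tilde\eta_{in}$ are independent standard normal variables. This formula defines $b_i$ on $\R$. For $j\ge1$, let $b_{ij}$ retain the linear term and the frequencies $n\le\Omega_j$. For $j\le0$, let it retain only the linear term. Let ${\cal F}_j$ be generated by all the retained coefficients. The event
\[
{\cal E}=\{|b_{i0}'|\le\log K\mbox{ and }\|b_{ij}'\|_\infty\le K^2\Omega_j^{1/2}\mbox{ for all }i\le p,\ 1\le j\le J\}
\]
has probability tending to one. Indeed, by Bernstein's inequality for trigonometric polynomials, $\|b'_{ij}\|_\infty$ is at most twice the maximum over $C\Omega_j$ grid points. Each value has variance at most $3\Omega_j$, and $\log\Omega_J\le C_LK^2$, so a union bound suffices.

For a function on an arc $I$ of the circle $\R/\Z$, put
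\[
\|g\|_{[j],I}^2=\sum_{\nu=0}^2\Omega_j^{-2\nu}\int_I|g^{(\nu)}|^2.
\]
We omit $I$ when it is the whole circle.

\medskip
\noindent\emph{Step 2: the construction.} We build smooth, increasing, ${\cal F}_j$-measurable paths $x_{ij}$ with $x_{ij}(r+1)=x_{ij}(r)+1$, starting from $x_{i0}(r)=r$. The aim is to keep the periodic function
\[
F_j=\sum_{i=1}^pb_{ij}\circ x_{ij}
\]
small. Note that $F_0=0$.

Divide $\{1,\dots,p\}$ into $2d$ teams of size $K$, labelled by a residue modulo $d$ and a parity. The \emph{sites} of stage $j$ are the points $z=nw_j$ of the circle. Such a site is served by the team $(j\bmod d,\ n\bmod2)$. Fix a smooth $\phi\ge0$ supported in $[-1,1]$ with $\sum_n\phi(r-n)=1$. Fix also a smooth $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Let $\phi_z$ and $\chi_z$ be these functions evaluated at $(r-z)/w_j$, and let $I_z=[z-w_j,z+w_j]$. The arcs $I_z$ served by one team at one stage partition the circle.

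At stage $j$ we select a subset $\Lambda_z$ of the team at each site, and set
\[
x_{ij}=x_{i,j-1}+s_j\sum_{z:\,i\in\Lambda_z}\phi_z.
\]
Write $E_j=\sum_i(b_{ij}-b_{i,j-1})\circ x_{i,j-1}$ and
\[
T_{iz}g(r)=s_j\phi_z(r)\int_0^1g\{x_{i,j-1}(r)+ts_j\phi_z(r)\}\,dt.
\]
Then we have the identity
\begin{equation}\label{rec}
F_j=E_j+\sum_zH_z,\qquad H_z=\phi_zF_{j-1}+\sum_{i\in\Lambda_z}T_{iz}b_{ij}'.
\end{equation}
Call $z$ \emph{steep} if $|x_{i,j-1}'-1|>1/4$ somewhere on $I_z$ for some $i$. At a steep site take $\Lambda_z=\emptyset$. At every other site take the subset that minimizes $\|H_z\|_{[j]}$, with a fixed rule for ties.

By induction and (\ref{par}),
\begin{equation}\label{reg}
|x_{ij}'-1|\le1/3,\qquad|x_{ij}''|\le C\sum_{l\le j}\delta_l/w_l=o(1/w_j).
\end{equation}
The product and chain rules now give a fact that we use repeatedly. At stage $j$, multiplication by $\phi_z$ or $\chi_z$ increases the norms $\|\cdot\|_{[j-1]}$ and $\|\cdot\|_{[j]}$ by at most an absolute factor. The same is true of composition with $x_{i,j-1}+ts_j\phi_z$, $0\le t\le1$, or with its inverse. In particular,
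\begin{equation}\label{T}
\|T_{iz}g\|_{[l]}\le Cs_j\|g\|_{[l],\,x_{i,j-1}(I_z)},\qquad l=j-1,\ j.
\end{equation}

\medskip
\noindent\emph{Step 3: defective sites are rare.} There are three kinds of defect, of which steepness is the first. Fix $i$ and a realization. Consider the stages $l$ at which the team of $i$ serves, and let ${\cal P}_l$ be its partition of the circle into arcs $I_z$. Because $L$ is odd, ${\cal P}_{l+d}$ refines ${\cal P}_l$. The function $x_{il}'-x_{i,l-1}'$ is bounded by $C\delta_l$ and has mean zero on each cell of ${\cal P}_l$. By (\ref{par}), averaging it over the cells of ${\cal P}_{l+d}$ changes it by at most $CK^{-9}$. The averaged functions are martingale differences under Lebesgue measure. Over these stages,
\[
\sum\delta_l^2\le CK^{-1/2}+C(J/d+1)/m^2\le C\epsilon/d.
\]
For small $\epsilon$, Azuma's inequality therefore gives
\[
|\{r:|x_{i,j-1}'(r)-1|>1/8\}|\le2\exp(-cd/\epsilon)\le K^{-12}.
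\]
If $z$ is steep, then by (\ref{reg}) the whole of $I_z$ lies in one of these $p$ sets. So at each stage the proportion of steep sites is at most $K^{-10}$.

The second defect is $\|E_j\|_{[j],I_z}>\gamma_j/8$. Given ${\cal F}_{j-1}$, the $p$ terms of $E_j$ are independent, centred and Gaussian. The conditional mean of $\|E_j\|^2_{[j],I_z}$ is at most $Cpw_j/\Omega_{j-1}$ for $j\ge2$, and at most $Cpw_1$ for $j=1$. In both cases it is at most
\[
C_Lpm/\Omega_j^2\le C_L\epsilon\gamma_j^2/\log K.
\]
By Gaussian concentration, this defect has probability at most $K^{-10}$ if $\epsilon$ is small.

For the third defect, note that the team of $z$ has been idle since stage $j-d$. Its operators $T_{iz}$ are thus ${\cal F}_{j-d}$-measurable. Let ${\cal H}\subset L^2$ be spanned by the sines and cosines that occur in $b_{ij}$ but not in $b_{i,j-d}$. Given ${\cal F}_{j-d}$, the functions $\zeta_i=b_{ij}'-b_{i,j-d}'$ are independent standard normal vectors in ${\cal H}$. By (\ref{T}), Lemma~\ref{subset} applies conditionally, with the norm $\|\cdot\|_{[j]}$ on the target space and $\sigma^2=Cs_j^2w_j\Omega_j\le Cms_j^2$. Take $t^2=20\log K$. The error in the lemma is then at most
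\begin{equation}\label{err}
Cs_j(mK\log K)^{1/2}=o(\gamma_j).
\end{equation}
The third defect is the failure of the conclusion of the lemma. It has probability at most $2K^{-10}$.

\medskip
\noindent\emph{Step 4: the induction.} Call $r$ \emph{good at stage $j$} if $\|F_j\|_{[j],[r-w_j,r+w_j]}\le\gamma_j$. Every point is good at stage $0$. Suppose that ${\cal E}$ occurs, that the site $z$ of stage $j$ has no defect, and that both points $z\pm w_j$ are good at stage $j-1$. We claim that
\begin{equation}\label{claim}
\|H_z\|_{[j]}\le\gamma_j/8.
\end{equation}

For $i$ in the team of $z$, put $g_i=(\chi_zF_{j-1})\circ x_{i,j-1}^{-1}$. Then $\|g_i\|_{[j-1]}\le C\gamma_{j-1}$, and $g_i$ is supported on an arc of length at most $Cw_j$. Let $P_{\cal H}$ be the orthogonal projection onto ${\cal H}$. The frequencies of $g_i$ above $\Omega_j$ have $L^2$ norm at most $\Omega_j^{-2}\|g_i''\|_2\le CL^{-2}\gamma_{j-1}$. Each Fourier coefficient of $g_i$ is at most $Cw_j^{1/2}\gamma_{j-1}$. The number of low frequencies missing from ${\cal H}$ is $1$ if $j\le d$ and $2\Omega_{j-d}+1$ otherwise, which is $o(1/w_j)$ in both cases. Since $s_j\Omega_{j-1}=L^{-2}$, we conclude that
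\begin{equation}\label{proj}
\|g_i-P_{\cal H}g_i\|_2+s_j\|g_i'\|_2\le CL^{-2}\gamma_{j-1}.
\end{equation}

Take $f_i=-P_{\cal H}g_i/(Ks_j)$. Then $\|f_i\|_2\le C/L\le1/3$ for large $L$. With sums taken over the team, consider
\[
h=\phi_zF_{j-1}+\sum_iT_{iz}f_i=\frac1K\sum_i\big\{\phi_z\cdot(g_i\circ x_{i,j-1})-s_j^{-1}T_{iz}P_{\cal H}g_i\big\}.
\]
By (\ref{proj}) and the definition of $T_{iz}$, we have $\|h\|_2\le CL^{-2}\gamma_{j-1}$. The projection $P_{\cal H}$ is a contraction for $\|\cdot\|_{[j-1]}$, so (\ref{T}) gives $\|h''\|_2\le C\Omega_{j-1}^2\gamma_{j-1}$. Together with $\|h'\|_2^2\le\|h\|_2\|h''\|_2$, these bounds show that
\[
\|h\|_{[j]}\le CL^{-2}\gamma_{j-1}=C\gamma_j/L\le\gamma_j/16
\]
for large $L$. This fixes $L$.

By (\ref{err}), some subset sum $\sum_{i\in\Lambda}T_{iz}\zeta_i$ is within $o(\gamma_j)$ of $\sum_iT_{iz}f_i$. It remains to replace $\zeta_i$ by $b_{ij}'$. By (\ref{T}) and Bernstein's inequality, this costs at most
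\[
CKs_jw_j^{1/2}\max_i\|b_{i,j-d}'\|_\infty\le CKs_j\max(K^{-1/8}\log K,\ K^{-2})=o(\gamma_j)
\]
on ${\cal E}$. As $\Lambda_z$ is a minimizer, (\ref{claim}) follows.

At most four sites satisfy $|z-r|<2w_j$, and their arcs cover $[r-w_j,r+w_j]$. If they all meet the hypotheses of (\ref{claim}), then $r$ is good at stage $j$ by (\ref{rec}). Now trace a point that is not good at stage $J$ back through the stages. On ${\cal E}$, it lies within $3\sum_{l\ge j}w_l\le3dw_j$ of a defective site of some stage $j\le J$. By Step~3, the set of such points has expected measure at most $CJdK^{-10}\le K^{-7}$.

The integral of $F_J^2$ over the good points is at most $\gamma_J^2/w_J\le K^2/\Omega_J$. Let $F=\sum_ib_i\circ x_{iJ}$. The paths are ${\cal F}_J$-measurable, so $\E\|F-F_J\|_2^2\le Cp/\Omega_J$. Since $\Omega_J\ge2^J$, Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{most}
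|\{r\in\R/\Z:|F(r)|>2^{-J/4}\}|\le K^{-6}.
\end{equation}

\medskip
\noindent\emph{Step 5: the sweep.} Assume (\ref{most}), and call $r$ \emph{low} if $|F(r)|\le2^{-J/4}$. By averaging, there is a grid $r_0+2^{-J}\Z$ on which the proportion of points that are not low is at most $K^{-6}$. We may take $r_0$ to be low. For $r_0\le r\le r_0+1$, copy the arc $(x_{iJ}(r_0),x_{iJ}(r)]$ modulo $1$ into the $i$th piece of $(0,1]$, and let $\Gamma_r$ be the union of these copies. The sets $\Gamma_r$ increase from $\emptyset$ to $(0,1]$, and
\[
\bl(\Gamma_r)\le2p,\qquad|\Gamma_{r'}\setminus\Gamma_r|\le2(r'-r),\qquad G(\Gamma_r)=p^{-1/2}\{F(r)-F(r_0)\}.
\]
Keep the sets $\Gamma_r$ at the low grid points. If two successive low grid points $r<r'$ are not adjacent, call $\Gamma_{r'}\setminus\Gamma_r$ a \emph{gap}. The gaps have total measure at most $4K^{-6}$.

We cross the gaps by the simplest case of L\'evy's chord theorem. Any finite union of intervals can be split, by two cuts, into two parts of equal measure and equal $G$. To see this, lay the intervals end to end and slide a window of half the total length from one extreme to the other. The two extreme values of $G$ average to half the total, so the intermediate value theorem applies.

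Bisect each gap recursively in this way, to depth $J$, and add its $2^J$ parts to $\Gamma_r$ in lexicographic order. The value of $G$ at each resulting set lies between $G(\Gamma_r)$ and $G(\Gamma_{r'})$. Its boundary points are among those of $\Gamma_r$ and $\Gamma_{r'}$ and the $2J$ cuts along one branch of the bisection tree. So it has at most $4p+J$ components.

We now have a finite increasing family of sets with $|G|\le2\cdot2^{-J/4}$, whose successive differences have measure at most $2^{1-J}$. Filling in each difference from left to right gives a sweep. During one filling, $G$ changes by at most $C(p+J)$ times the modulus of continuity of $b$ at $2^{1-J}$. This product is at most $2^{-J/4}$ with probability tending to one. The sets of the sweep have at most $4p$ components outside the gaps and at most $8p+2J$ inside them. Hence
\[
\sup_r|G(S_r)|\le3\cdot2^{-J/4},\qquad\int_0^1\bl(S_r)\,dr\le4p+4K^{-6}(8p+2J)<5p.
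\]
Given $k$, take the largest $K=L^{4\ell}$ with $5p\le k$. Then $K\ge ck/\log k$, $m\ge ck/\log^3k$ and $J\ge ck^2/\log^6k$, which completes the proof. \done

\bigskip
\centerline{\bf\large References}
\medskip

\rf Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984) On optimal matchings. {\it Combinatorica}, {\bf 4}, 259--264.

\rf Artstein, Z. and Vitale, R. A. (1975) A strong law of large numbers for random compact sets. {\it Ann. Probab.}, {\bf 3}, 879--882.

\rf Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013) Valid post-selection inference. {\it Ann. Statist.}, {\bf 41}, 802--837.

\rf Dalang, R. C. and Mountford, T. (1996) Nondifferentiability of curves on the Brownian sheet. {\it Ann. Probab.}, {\bf 24}, 182--195.

\rf Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000) Simple robust testing of regression hypotheses. {\it Econometrica}, {\bf 68}, 695--714.

\rf Lavitas, L. and Zhang, T. (2018) A time-symmetric self-normalization approach for inference of time series. {\it J. Time Ser. Anal.}, {\bf 39}, 748--762.

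\rf Ledoux, M. and Talagrand, M. (1991) {\it Probability in Banach Spaces}. Berlin: Springer.

\rf Leighton, T. and Shor, P. (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. {\it Combinatorica}, {\bf 9}, 161--187.

\rf Lobato, I. N. (2001) Testing that a dependent process is uncorrelated. {\it J. Am. Statist. Assoc.}, {\bf 96}, 1066--1076.

\rf McElroy, T. and Politis, D. N. (2007) Computer-intensive rate estimation, diverging statistics and scanning. {\it Ann. Statist.}, {\bf 35}, 1827--1848.

\rf Otto, F., Palmieri, M. and Wagner, C. (2025) On minimizing curves in a Brownian potential. arXiv:2503.12471.

\rf Sakoe, H. and Chiba, S. (1978) Dynamic programming algorithm optimization for spoken word recognition. {\it IEEE Trans. Acoust. Speech Signal Process.}, {\bf 26}, 43--49.

\rf Shao, X. (2010) A self-normalized approach to confidence interval construction in time series. {\it J. R. Statist. Soc. B}, {\bf 72}, 343--366. arXiv:1005.2137.

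\rf Shao, X. (2015) Self-normalization for time series: a review of recent developments. {\it J. Am. Statist. Assoc.}, {\bf 110}, 1797--1817.

\rf Talagrand, M. (1994) Constructions of majorizing measures, Bernoulli processes and cotype. {\it Geom. Funct. Anal.}, {\bf 4}, 660--717. arXiv:math/9406216.

\end{document}
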